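\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{Problem}{Problem}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Greedy Guarantee for Robust Information Selection with Misclassification Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Bhargav, Sundaram and Ghasemi for greedily selecting information sources for a hypothesis test when some of the sources may be deleted. Its derivation estimates four set-function ratios and then invokes an asymptotic theorem on robust non-submodular maximization. We give a short, self-contained proof based on one inequality, which holds because each row of the penalty matrix sums to one. The inequality removes three of the four ratios, as well as the assumption that the penalties are distinct, and yields a bound for every finite budget. We then deduce the stated guarantee. With the constants computed by its authors, it holds for all budgets. With the exact ratios of the objective, it holds beyond an explicit budget threshold, and for all budgets once its exponent accounts for rounding. Finally, an example shows that rounding cannot be ignored.
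\end{abstract}

\section{Introduction}
A classifier can separate two hypotheses only if one of its sensors responds to them differently. When sensors can be jammed or can break down, the designer has to choose them so that the costliest confusions remain resolvable by those that survive. Bhargav, Sundaram and Ghasemi \cite{BSG} model this task as the Robust Minimum Penalty Information Set Selection (R-MPIS) problem. Their main result \cite[Theorem 2]{BSG} is an approximation guarantee for a two-stage greedy algorithm.

To see why this guarantee has a short proof, suppose that the object under observation is a submarine, and that the costliest error, with penalty $w$, is to dismiss it as debris. The utility, defined as one minus the largest unresolved penalty, equals $1-w$ until some sensor resolves this confusion. A single such sensor makes the utility at least $w$, because all the other penalties add up to $1-w$. Any further gain from combining sensors is therefore at most $1-w$, a value that every selection already attains. Thus the failure of submodularity costs only an additive term, and the analysis of deletions pays for such a term anyway.

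\subsection{Related Work}
Source selection through observationally equivalent sets is studied in \cite{YMS}. In \cite{BGS}, the authors introduce misclassification penalties into this model, and in \cite{BSG} they add deletions.

Deletion-robust submodular maximization originates in \cite{KMGG}. Constant-factor guarantees are given in \cite{OSU,BMSC}, and curvature-dependent ones in \cite{TGJP,Corah}. The closest work is that of Bogunovic, Zhao and Cevher \cite{BZC}, from which \cite{BSG} takes both the algorithm and the guarantee. Theirs is the only earlier proof that we know. It introduces an auxiliary loss parameter, derives three lower bounds on the surviving utility, and balances them against each other. The result is stated for normalized functions, as the selection budget tends to infinity. A variant \cite[Corollary 1]{BZC} replaces the inverse curvature by a subadditivity ratio.

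We reuse three known steps and prove each where it occurs. The first is the choice of a comparison set that avoids the attack \cite[Lemma 2]{OSU}. The second is the greedy recursion of \cite{NWF}. The third is the comparison of lost sources with surviving sources of larger individual value \cite{TGJP}, \cite[Lemma 4]{BZC}.

\subsection{Contributions}
First, we prove an inequality for the R-MPIS objective (Lemma \ref{lem:key}) that takes the place of the ratio estimates in \cite[Lemmas 1 and 2, Proposition 1]{BSG}. Next, we use it to bound the value of one greedy set from below and from above. This gives the guarantee (Theorem \ref{thm:main}) with no loss parameter, balancing argument or passage to a limit. The submodularity ratio, the inverse curvature and the bipartite subadditivity ratio do not enter. Finally, we deduce the inequality in the form stated in \cite{BSG} (Theorem \ref{thm:stated}). That paper identifies the ratios with closed-form expressions that can differ from their exact values, so we treat both. For the closed forms, we prove the statement without restriction. For the exact ratios, a condition on the budgets is needed, and Section \ref{sec:example} shows that the inequality is false without one.

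\section{Background and Problem Formulation}
We recall the model of \cite{BSG}. Let $\Theta=\{\theta_1,\dots,\theta_m\}$ be the hypotheses and $\D=\{1,\dots,n\}$ the sources. Source $i$ has likelihood $\ell_i(\cdot\mid\theta)$ under hypothesis $\theta$, and the sources are independent given $\theta$. We say that $i$ \emph{separates} two hypotheses if its likelihoods under them differ.

\begin{definition}[Observationally Equivalent Set \cite{YMS}]
For $X\subseteq\D$, the set $F_\theta(X)$ consists of the hypotheses that no source in $X$ separates from $\theta$.
\end{definition}

Predicting $\theta_j$ when $\theta_p$ is true incurs a penalty $\xi_{pj}\ge0$, where $\xi_{pp}=0$ and $\sum_j\xi_{pj}=1$. Define
\[
f_p(X)=1-\max_{\theta_j\in F_{\theta_p}(X)}\xi_{pj},
\qquad
\Lambda(X)=\sum_{p=1}^m f_p(X).
\]
These functions are non-negative and non-decreasing. For a set function $f$, we write $f(i\mid X)=f(X\cup\{i\})-f(X)$.

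\begin{Problem}[R-MPIS]
Given integer budgets $1\le A<K\le n$, find a set $\I^*$ that attains
\[
\Lambda^*=\max_{\I\subseteq\D,\ |\I|\le K}\ \ \min_{\I'\subseteq\I,\ |\I'|\le A}\Lambda(\I\setminus\I').
\]
\end{Problem}

\section{Analysis of Robust Information Selection}
In this section, we prove the inequality for $\Lambda$ and then apply it to the algorithm.

\subsection{Characterization of the R-MPIS Objective}
Our main proof uses only the following ratio.

\begin{definition}[Superadditivity Ratio \cite{BZC}]\label{def:nu}
The ratio $\check\nu$ is the largest number in $[0,1]$ such that $\check\nu\sum_{i\in X}\Lambda(\{i\})\le\Lambda(X)$ for all $X\subseteq\D$.
\end{definition}

Monotonicity gives $\check\nu\ge1/n$. Three more ratios are needed to quote the statement of \cite{BSG}.

\begin{definition}[Further Ratios \cite{DK,BZC}]\label{def:others}
The submodularity ratio $\gamma$ and the bipartite subadditivity ratio $\kappa$ are the largest numbers in $[0,1]$, and the inverse curvature $\check\alpha$ is the smallest, such that
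\begin{align*}
\gamma\,\bigl(\Lambda(X\cup Y)-\Lambda(Y)\bigr)&\le\textstyle\sum_{i\in X}\Lambda(i\mid Y)&&\text{for all }X,Y,\\
\kappa\,\Lambda(X\cup Y)&\le\Lambda(X)+\Lambda(Y)&&\text{for disjoint }X,Y,\\
(1-\check\alpha)\,\Lambda(i\mid Y)&\le\Lambda(i\mid X)&&\text{for }X\subseteq Y,\ i\notin Y.
\end{align*}
\end{definition}

We call the quantities in Definitions \ref{def:nu} and \ref{def:others} the \emph{exact ratios}.

\begin{lemma}\label{lem:key}
For all $O,R,G\subseteq\D$,
\begin{equation}\label{eq:key}
\Lambda(O)\le\Lambda(R)+\Lambda(G)+\sum_{i\in O\setminus R}\Lambda(i\mid G).
\end{equation}
In particular, $\Lambda$ is subadditive: $\Lambda(R\cup G)\le\Lambda(R)+\Lambda(G)$.
\end{lemma}

\begin{proof}
It suffices to prove \eqref{eq:key} for each $f=f_p$. All terms on the right are non-negative. Let $w=\xi_{pj}$ be a largest entry of row $p$, so that $1-w\le f\le1$. If no source in $O$ separates $\theta_j$ from $\theta_p$, then $f(O)=1-w\le f(R)$. Otherwise, let $i\in O$ separate them. The other entries of the row are at most $1-w$, so $f(X)\ge w$ whenever $i\in X$. If $i\in R$, then $f(R)+f(G)\ge w+(1-w)=1$. If $i\notin R$, then
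\[
f(R)+f(G)+f(i\mid G)=f(R)+f(G\cup\{i\})\ge(1-w)+w=1.
\]
This proves \eqref{eq:key}. For $O=R\cup G$, the sum in \eqref{eq:key} vanishes.
\end{proof}

\subsection{Guarantee for the Robust Greedy Algorithm}
Algorithm \ref{alg} is the procedure of \cite{BZC,BSG}. Ties are broken arbitrarily.

\begin{algorithm}[ht]
\caption{Robust greedy selection \cite{BZC,BSG}}\label{alg}
\begin{algorithmic}[1]
\Require $\D$, $K$, $A$, and $\beta>1$ with $b:=\lceil\beta A\rceil\le K$
\State Let $S_0$ consist of $b$ sources with the largest values $\Lambda(\{i\})$.
\State Starting from $S_1=\emptyset$, repeat $K-b$ times: add to $S_1$ a source $i\notin S_0\cup S_1$ that maximizes $\Lambda(i\mid S_1)$.
\State \Return $\I=S_0\cup S_1$
\end{algorithmic}
\end{algorithm}

The basic case of the next theorem is $s=b$. Smaller values of $s$ will absorb rounding errors.

\begin{theorem}\label{thm:main}
Let $\I$ be the output of Algorithm \ref{alg}, and let $\I'\subseteq\I$ with $|\I'|\le A$. For an integer $s$ with $A\le s\le b$, put
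\[
q_s=1-e^{-\frac{K-s}{K-A}},\qquad
\eta_s=1-\frac{s-A}{b},\qquad
P_s=\frac{\check\nu}{\check\nu+\eta_s}.
\]
Then
\[
\Lambda(\I\setminus\I')\ \ge\ \frac{P_sq_s}{1+P_sq_s}\,\Lambda^*.
\]
\end{theorem}

\begin{proof}
Let $R=\I\setminus\I'$, $k=K-A$ and $\Delta=\Lambda^*-\Lambda(R)$. We may assume that $\Delta\ge0$. Let $G_t$ be the set built by $t$ greedy steps on $\D\setminus S_0$. For the analysis, we continue these steps beyond $S_1=G_{K-b}$, adding nothing once the sources run out. Put $G=G_{K-s}\supseteq S_1$. The claim is a rearrangement of $q_s\Delta\le\Lambda(R)/P_s$, so it suffices to show that
\begin{equation}\label{eq:sandwich}
q_s\Delta\ \le\ \Lambda(G)\ \le\ (1+\eta_s/\check\nu)\,\Lambda(R).
\end{equation}

\emph{Lower bound.} Delete from $\I^*$ its sources in $\I'$, and then further sources until $A$ are deleted or none is left. The remaining set $O$ satisfies $|O|\le k$ and $\Lambda(O)\ge\Lambda^*$. Since $O$ avoids $\I'$, the set $O\setminus R$ avoids $S_0$. Lemma \ref{lem:key} and the greedy rule therefore give
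\[
\Delta-\Lambda(G_t)\le\sum_{i\in O\setminus R}\Lambda(i\mid G_t)\le k\bigl(\Lambda(G_{t+1})-\Lambda(G_t)\bigr).
\]
That is, $\Delta-\Lambda(G_{t+1})\le(1-1/k)(\Delta-\Lambda(G_t))$. Iterating, and using $\Lambda(\emptyset)\ge0$, we get $\Delta-\Lambda(G)\le e^{-(K-s)/k}\Delta$.

\emph{Upper bound.} Let $L=G\setminus R$ and $U=R\setminus G=R\cap S_0$. Then $|U|-|L|=|R|-|G|\ge s-A$ and $|U|\le b$, so $|L|\le\eta_s|U|$. Since $L$ avoids $S_0$, each source in $U$ has individual value at least that of each source in $L$. By subadditivity and Definition \ref{def:nu},
\[
\Lambda(G)-\Lambda(R)\le\sum_{i\in L}\Lambda(\{i\})\le\eta_s\sum_{i\in U}\Lambda(\{i\})\le\frac{\eta_s}{\check\nu}\,\Lambda(U)\le\frac{\eta_s}{\check\nu}\,\Lambda(R).\qedhere
\]
\end{proof}

We now pass to the form used in \cite[Theorem 2]{BSG}. For ratios in $(0,1)$, and $c\in(0,1)$ with $A=\lceil cK\rceil$, that theorem asserts that
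\begin{equation}\label{eq:stated}
\Lambda(\I\setminus\I')\ \ge\ \frac{\kappa Pq}{1+Pq}\,\Lambda^*,
\qquad
P=\frac{(\beta-1)\check\nu(1-\check\alpha)}{1+(\beta-1)\check\nu(1-\check\alpha)},
\qquad
q=1-e^{-\gamma\frac{1-\beta c}{1-c}}.
\end{equation}
There, the ratios are evaluated by closed-form expressions \cite[Proposition 1]{BSG}. With $\xi_{\max}=\max_{p,j}\xi_{pj}$, the value assigned to $\kappa$ is
\begin{equation}\label{eq:kappa}
\min_p\frac{2(1-\max_j\xi_{pj})}{1-\min_j\xi_{pj}}=2(1-\xi_{\max}).
\end{equation}
In contrast, Lemma \ref{lem:key} shows that the exact $\kappa$ is always $1$. For the exact ratios, the hypothesis $\kappa<1$ would thus make the statement vacuous, so we allow the endpoints of $[0,1]$.

\begin{theorem}\label{thm:stated}
Let $\I,\I'$ be as in Theorem \ref{thm:main}, and let $A=\lceil cK\rceil$ with $c\in(0,1)$.
\begin{enumerate}
\item[(a)] With the closed-form values of \cite{BSG}, inequality \eqref{eq:stated} holds for all $K$, $\beta$ and $c$. It is enough that $\kappa$ is given by \eqref{eq:kappa} and that $\gamma,\check\nu,\check\alpha\in[0,1]$.
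\item[(b)] With the exact ratios, \eqref{eq:stated} holds for all $K$, $\beta$ and $c$ if $\frac{1-\beta c}{1-c}$ is replaced by $\frac{K-\lceil\beta A\rceil}{K-A}$.
\item[(c)] With the exact ratios, \eqref{eq:stated} holds unchanged if $\beta\le2$ or $A\ge(\beta+1)^2$. In particular, it holds for all $K\ge(\beta+1)^2/c$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\beta cK\le\beta A\le b\le K$, we have $P,q\in[0,1]$.

(a) The right side of \eqref{eq:stated} is at most $\kappa m/2=(1-\xi_{\max})m\le\Lambda(\emptyset)\le\Lambda(\I\setminus\I')$.

For (b) and (c), we apply Theorem \ref{thm:main}. Note that $\kappa\le1$, that $x/(1+x)$ is increasing, and that $P_s\ge P$ whenever $(\beta-1)\eta_s\le1$.

(b) Take $s=b$. Then $\eta_s=A/b\le1/\beta$, and $q_s$ is at least the modified $q$ because $\gamma\le1$.

(c) If $\beta\le2$, take $s=A$, so that $\eta_s=1$ and $q_s=1-e^{-1}\ge q$. If $\beta>2$ and $A\ge(\beta+1)^2$, take $s=\lfloor\beta cK\rfloor$. This lies in $[A,b]$, since $\beta cK>\beta(A-1)\ge A$. From $K-s\ge K(1-\beta c)$ and $K-A\le K(1-c)$, we get $q_s\ge q$. From $b<\beta A+1$ and $s>\beta(A-1)-1$, we get $b-s<\beta+2$, so $(\beta-1)(b-s)\le A$. Hence $(\beta-1)\eta_s=(\beta-1)(A+b-s)/b\le\beta A/b\le1$.
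\end{proof}

\begin{remark}
We take $|S_0|=\lceil\beta A\rceil$, as specified in the text of \cite{BSG}. The loop in its pseudocode starts at $0$ and, read literally, selects one more source. Theorem \ref{thm:main} holds for any size $b$ with $A<b\le K$. Parts (a) and (c) of Theorem \ref{thm:stated} also hold for $b=\lceil\beta A\rceil+1\le K$, since then $b-s<\beta+3$ and $(\beta-1)(\beta+3)\le(\beta+1)^2$.
\end{remark}

The proofs clarify the role of each parameter.
\begin{itemize}
\item Effect of $\kappa$: With the value \eqref{eq:kappa}, even the empty set meets the bound \eqref{eq:stated}. The information about the algorithm lies in Theorem \ref{thm:main} and in parts (b) and (c).
\item Effect of $\gamma$: The penalties in each row are assumed distinct in \cite{BSG} in order to make $\gamma$ positive. Theorem \ref{thm:main} attains the exponent for $\gamma=1$ with arbitrary penalties.
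\item Effect of $\check\alpha$: The exact value can be $1$, so that $P=0$, even for distinct penalties. Take four hypotheses with positive off-diagonal penalties, where the costliest confusions are $\theta_1\leftrightarrow\theta_2$ and $\theta_3\leftrightarrow\theta_4$. Let source $u$ have equivalence classes $\{\theta_1,\theta_2\},\{\theta_3,\theta_4\}$, and let $v$ have classes $\{\theta_1,\theta_3\},\{\theta_2,\theta_4\}$. Then $\Lambda(u\mid\emptyset)=0<\Lambda(u\mid\{v\})$. Hence the closed form for $\check\alpha$ in \cite{BSG} is not an upper bound on the exact value. Our results do not rely on it.
\item Effect of $\check\nu$ and $\beta$: We have $P_b\ge\beta\check\nu/(1+\beta\check\nu)$, so $\beta$ replaces the factor $(\beta-1)(1-\check\alpha)$ in $P$. As $\beta\check\nu\to\infty$ and $b/K\to0$, the guarantee tends to $(e-1)/(2e-1)\approx0.387$, the constant obtained for submodular objectives in \cite{OSU,BMSC}.
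\end{itemize}

\begin{remark}
The argument for \eqref{eq:sandwich} also proves \cite[Theorem 1]{BZC} without the balancing step. Let $f$ be any non-negative non-decreasing function with $\check\nu>0$ and $\check\alpha<1$, and let $O$ be any set of at most $k$ elements that avoids $\I'$. Put $\Delta=\kappa f(O)-f(R)$, so that $\Delta\le f(O\setminus R)$. In place of Lemma \ref{lem:key}, Definition \ref{def:others} gives
\[
\gamma\bigl(\Delta-f(G_t)\bigr)\le\sum_{i\in O\setminus R}f(i\mid G_t),
\qquad
f(G)-f(R)\le\frac1{1-\check\alpha}\sum_{i\in L}f(\{i\}).
\]
The same two steps yield $(1-e^{-\gamma(K-s)/k})\Delta\le\bigl(1+\frac{\eta_s}{\check\nu(1-\check\alpha)}\bigr)f(R)$. Choosing $s$ as in Theorem \ref{thm:stated}(c) gives \eqref{eq:stated} for $f$, with $f(O)$ in place of $\Lambda^*$, for all $K\ge(\beta+1)^2/c$.
\end{remark}

\section{Case Study: The Effect of Rounding}\label{sec:example}
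In this section, we show that the condition in Theorem \ref{thm:stated}(c) cannot be dropped, even for $c=A/K$. The example is not used in the proofs above.

\textbf{Penalty Matrix:} There are $42$ hypotheses, arranged in $21$ pairs. Confusing a hypothesis with its partner costs $1$, and all other penalties are $0$.

\textbf{Information Sources:} A source of type $j$ emits a bit that equals $1$ with probability $2/3$ under the first member of pair $j$, and with probability $1/2$ under every other hypothesis. There are $20$ sources of type $1$ and one of each other type. Then $\Lambda(X)$ is twice the number of types in $X$. The exact ratios are $\gamma=\kappa=1$, $\check\alpha=0$ and $\check\nu=1/20$.

\textbf{Outcome:} Let $K=21$, $A=1$, $c=1/21$ and $\beta=18.2$, so that $b=19$. Selecting one source of each type shows that $\Lambda^*\ge40$. Algorithm \ref{alg} may fill $S_0$ with sources of type $1$, and then select the last source of type $1$ followed by one of another type. Deleting the latter leaves utility $2$. However, $P=0.86/1.86>0.46$ and $q=1-e^{-0.14}>0.13$. Thus $Pq>1/19$, and the right side of \eqref{eq:stated} exceeds $40/20=2$.

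The failure does not depend on ties. Lower the partner penalties to $1-\varepsilon$ in pair $1$ and to $1-2\varepsilon$ in the other pairs. Spread the rest of each row over its other off-diagonal entries in distinct positive amounts. Now $\Lambda(i\mid\emptyset)$ is at least $2-3\varepsilon$ for type $1$ and at most $2-4\varepsilon$ for the other types, which forces the choices above. Adding a repeated type to a set gains $0$, and adding a new type gains $2+O(\varepsilon)$. Hence the ratios and utilities converge to their unperturbed values, and \eqref{eq:stated} fails for small $\varepsilon>0$.

\section{Conclusion}
Because the rows of the penalty matrix sum to one, the R-MPIS objective satisfies the inequality needed for greedy analysis up to an additive term, which the surviving utility covers. A lower and an upper bound on one greedy set then give the robust guarantee. The resulting bound holds for all finite budgets and all penalty matrices in the model, and its approximation factor depends on the objective only through the superadditivity ratio.

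\end{document}
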